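# The One-Shot Capacity of the OFDM-based Random Access Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many packets can one OFDM frame deliver when the users are uncoordinated and nobody knows the channels? We answer this for large packets and Rayleigh multipath fading that is constant over the frame. Let each user spend energy $E$ to convey $b$ nats to a receiver with $M$ antennas. For fixed $M$ and bounded load, we prove that no code delivers more than
$$1-(1+E)^{-M/b}$$
packets per resource element, up to an additive $O(\log b/b)$. If the load is known and the frame splits into nearly flat sub-channels of about $b^4$ elements, then the smaller of this limit and the load is attained within the same error. With nearly flat sub-channels of about $b^{3/2}$ elements, random power back-off and orthogonal matching pursuit attain it up to $o(1)$. Under the flatness condition, this determines the optimal energy exponent of the many-user fading channel without channel knowledge.

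## 1. Introduction

Compressive random access lets many users identify themselves and send data in one frame. Wunder, Flinth and Groß [1] proposed to split the OFDM band into small sub-channels, each of which receives a sparse share of the users, and argued that full capacity can be reached in this way. Their follow-up [2] shows that users can be detected at any load if delay is allowed. Both papers analyse a particular scheme. They leave open what the capacity is, and hence whether sub-channeling loses anything.

The same question arises in Polyanskiy's model of random access [3] and in the many-user fading channel of Kowshik and Polyanskiy [4]. Write $\mu$ for the number of users per resource element and $C=M\log(1+E)$. To first order, two benchmarks for decoding nearly all users are known.

- A receiver that is told the channels needs $\mu b\le C$. As far as we know, this is what the existing converses for arbitrary codes give [4, 5].
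- Equal-power i.i.d. codebooks lose one dimension per user to the unknown gain and need $\mu b\le(1-\mu)C$. The converses that capture this loss are restricted to such ensembles [4–6].

The corresponding values of $\log E$ differ by a multiple of $b$.

We show that neither benchmark is the limit. The throughput of every code is at most
$$\eta_0=\min\{\mu,\;1-e^{-C/b}\} \tag{1}$$
up to $O(\log b/b)$, for fixed $M$, bounded $\mu$ and Rayleigh fading with arbitrary delay profiles (Theorem 1). When the load is known and nearly flat sub-channels exist, sub-channeling attains (1) (Theorems 2 and 3). The error is additive, so the results are informative when $C\gg\log b$.

The formula has a simple explanation. Suppose that $k$ users in $T$ dimensions are decoded in order of power, and that each decoded codeword is projected out because its gain is unknown. The $j$-th user is left with $T-j$ dimensions. Its log-power must therefore exceed that of the next user by $b/(M(T-j))$. Summing these gaps gives $C\approx b\log(1/(1-\mu))$. The main new step is to prove that no other arrangement of codewords does better.

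Power ladders for successive decoding are classical [7, 8]. The closest scheme to ours is that of Fletcher, Rangan and Goyal [9], who combine shaped powers with sequential matching pursuit. Our greedy detector is the simultaneous pursuit of [10]. The converse uses auxiliary output distributions as in [11] and a maximum-volume selection as in [12]. Orderings by power also appear in Lapidoth's analysis of fast-fading networks [13].

*Notations.* Logarithms are natural. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. Unless stated otherwise, implied constants depend only on $M$, and also on $\epsilon$ for the greedy scheme. The symbol $o(1)$ refers to $b\to\infty$.

## 2. System Model

A frame has $n$ subcarriers and $t$ slots, hence $T=nt$ resource elements. There are $J$ possible packets. The $k$ active users hold a random set $S\subset[J]$ of $k$ distinct packets. Put
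$$\mu=k/T,\qquad b=\log(J/k)\ge2,\qquad \beta=b/M,\qquad \gamma=(1+E)^{-1/\beta},$$
so that $\eta_0=\min\{\mu,1-\gamma\}$. We assume
$$\mathbb P(S=S')\le e^{-bk}\quad\text{for every }S'. \tag{2}$$
This covers three standard settings:

- a uniformly random set of packets from a common codebook;
- $k$ known users, each with $e^b$ equally likely messages;
- $k$ random devices out of $u$, each with $2^B$ equally likely messages, where $b=B\log2+\log(u/k)$.

Packet $j$ is sent as a codeword $x_j\in\mathbb C^{n\times t}$ with $\|x_j\|_F^2\le E$. After removal of the cyclic prefix, antenna $a\in[M]$ receives
$$y_a(f,\tau)=\sum_{j\in S}H_{j,a}(f)\,x_j(f,\tau)+z_a(f,\tau),\qquad H_{j,a}(f)=\sum_{l=0}^{s-1}h_{j,a,l}\,e^{-2\pi\mathrm i fl/n}.$$
The noise is i.i.d. $\mathcal{CN}(0,1)$. The taps $h_{j,a,l}\sim\mathcal{CN}(0,p_{j,l})$ are independent, with $\sum_lp_{j,l}=1$. The delay profiles $p_j$ are arbitrary and may be sparse, as in [1]. Neither side knows the taps. Both sides know $k$.

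Given $S$, the vectors $y_1,\dots,y_M\in\mathbb C^T$ are thus independent, with
$$y_a\sim\mathcal{CN}(0,I+R_S),\qquad R_S=\sum_{j\in S}R_j,\qquad R_j\succeq0,\qquad \operatorname{tr}R_j=\|x_j\|_F^2. \tag{3}$$

Our schemes use sub-channels of adjacent subcarriers, whereas those of [1] are scattered over the band.

**Condition $F(d)$.** The frame is tiled by rectangles of $m$ adjacent subcarriers and $d/m$ slots, and
$$E\,\big((m-1)s/n\big)^2\le1.$$

If $d$ divides $t$, the condition holds with $m=1$ for all $s$ and $E$. For fixed $d$ and $E$, it holds with $m=d$ for every $t$ once $d$ divides $n$ and $s/n$ is small. Some such condition is necessary. With $t=1$ and $n$ equally strong taps, the subcarriers fade independently and capacity grows only like $\log\log E$ [11].

## 3. Detection algorithms

Both schemes use a random codebook. Each packet is independently either left silent or assigned to a sub-channel and an energy $E_j\le E/2$. On that sub-channel it is sent as $\sqrt{E_j}\,u_j$, where the $u_j\sim\mathcal{CN}(0,I_d/d)$ are independent. If $\|u_j\|^2>2$, zero is sent instead. The packets assigned to a sub-channel form its *pool*.

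Let $g_j\sim\mathcal{CN}(0,I_M)$ collect the gains $H_{j,a}$ at the first subcarrier of the sub-channel, and put $w_j=\sqrt{E_j}\,g_j$. Unless an active codeword was replaced by zero, the sub-channel output is
$$Y=\sum_{j\text{ active}}u_jw_j^{\mathsf T}+V\in\mathbb C^{d\times M}. \tag{4}$$
Here $V$ contains the noise and the variation of the channels within the sub-channel. All sub-channels are decoded separately.

*Joint detection.* Let $K$ be a large constant depending on $M$, and set
$$N=\lfloor b\rfloor,\qquad q=\lfloor d/N\rfloor,\qquad \Delta=K\log b/b,\qquad L=\lfloor N(\eta_0-\Delta)\rfloor.$$
There are $L$ layers, with energies $e^{a_\ell}$ given by
$$a_1=\log(E/2),\qquad a_{\ell+1}=a_\ell-\frac{\beta}{N-\ell}. \tag{5}$$
A packet is assigned to each pair of sub-channel and layer with probability $q(1-1/b)/k$. These probabilities sum to at most one because $L/N\le\mu$.

A *hypothesis* selects at most $q$ pool packets from each layer. For each selected packet $j$ in layer $\ell$, it also specifies $\hat w_j\in\mathbb Z[\mathrm i]^M$ with $\|\hat w_j\|\le b\,e^{a_\ell/2}$. It is *accepted* if
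$$\Big\|Y-\sum_ju_j\hat w_j^{\mathsf T}\Big\|_F\le d^2.$$
The detector outputs the packets of any accepted hypothesis, or nothing if there is none.

*Greedy detection.* Fix $\epsilon\in(0,1/2)$ and set
$$\kappa=\eta_0-\epsilon,\qquad \delta=\frac{\log(1+\epsilon)}{2\log(1/\epsilon)},\qquad \beta'=(1+\delta)\beta.$$
A packet is assigned to each sub-channel with probability $\kappa d/k$. Its energy is
$$E_j=\tfrac E2\,U_j^{\beta'},\qquad U_j\text{ uniform on }[1-\kappa,1].$$
For a set $A$ of packets, let $\Pi_A$ project onto the orthogonal complement of $\{u_j:j\in A\}$. Starting from $A=\emptyset$, the detector repeatedly adds the pool packet $j\notin A$ that maximizes $\|u_j^*\Pi_AY\|$. It stops after $r=\lfloor(\kappa-\epsilon)d\rfloor$ steps, or when the pool is exhausted.

## 4. Performance analysis

### 4.1 Figures of merit

The receiver outputs a list $\hat S$ of at most $k$ packets. Both detectors above respect this limit. The *throughput* is
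$$\eta=\mathbb E|S\cap\hat S|/T,$$
and the missed detection probability per user is $1-\eta/\mu$. It suffices to prove achievability on average over the random codebook, since some fixed codebook then does at least as well.

### 4.2 Converse analysis

**Theorem 1.** *Assume (2), (3) and $\mathbb E\operatorname{tr}R_S\le kE$. Every code and every detector satisfy*
$$\eta\le1-(1+E)^{-M/b}+\frac{2M\log(1+\mu b)+4\mu+1}{b}.$$

The bound holds at every frame size and needs only an average energy constraint. The matrices $R_j$ are arbitrary and may be known to the receiver. Randomness independent of $S$, such as random delay profiles or encoder seeds, may also be revealed. One then applies the two lemmas below conditionally and averages.

The first lemma finds a small set of users that masks all the others at resolution $\theta$. For $A\subset[J]$, write $\Sigma_A=\theta I+\sum_{j\in A}R_j$.

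**Lemma 1.** *For every $\theta>0$ and every $S$ of size $k$, there is $A\subset S$ such that*
$$\operatorname{tr}(\Sigma_A^{-1}R_j)\le b\quad(j\in S\setminus A),\qquad |A|\le T-\theta\operatorname{tr}\Sigma_S^{-1}+k/b.$$

*Proof.* Choose $A\subset S$ to maximize $b^{-|A|}\det\Sigma_A$, and put $G_j=\Sigma_A^{-1/2}R_j\Sigma_A^{-1/2}$. For $j\in S\setminus A$, maximality gives
$$1+\operatorname{tr}G_j\le\det(I+G_j)\le b.$$
For $j\in A$ we have $0\preceq G_j\preceq I$, and maximality gives
$$1-\operatorname{tr}G_j\le\det(I-G_j)\le1/b.$$
Summing the last inequality over $A$ yields
$$|A|-k/b\le\sum_{j\in A}\operatorname{tr}G_j=T-\theta\operatorname{tr}\Sigma_A^{-1}\le T-\theta\operatorname{tr}\Sigma_S^{-1}.\qquad\square$$

The second lemma is a Fano inequality in which the revealed users may depend on all the transmitted packets. Let $P_S$ be the density of the observation $y=(y_1,\dots,y_M)$.

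**Lemma 2.** *Let $A=A(S)\subset S$ be any function of $S$, and let $(Q_A)_{A\subset[J]}$ be positive probability densities. Then*
$$b\,\mathbb E|\hat S\cap(S\setminus A)|\le\mathbb E\,D(P_S\|Q_A)+3k.$$

*Proof.* We may assume that the detector is deterministic. Put $W=S\setminus A$ and
$$\Lambda=e^{b|\hat S(y)\cap W|}\,Q_A(y)/P_S(y).$$
By Jensen's inequality it suffices to show $\mathbb E\Lambda\le e^{3k}$.

The map $S\mapsto(A,W)$ is injective, and $k-|\hat S\cap W|=|A|+|W\setminus\hat S|$. Using (2) and then summing over all pairs of sets gives
$$\mathbb E\Lambda\le\sum_{A\subset[J]}e^{-b|A|}\int Q_A(y)\sum_{W\subset[J]}e^{-b|W\setminus\hat S(y)|}\,dy\le2^k(1+e^{-b})^{2J}.$$
Since $Je^{-b}=k$, the right side is at most $e^{3k}$. $\square$

*Proof of Theorem 1.* For $x\ge0$ define
$$\psi(x)=\frac1T\,\mathbb E\big[\log\det(e^xI+R_S)-\log\det(I+R_S)\big].$$
Fix $x$ and put $\theta=e^x$. Then $\psi(0)=0$ and $\psi'(x)=T^{-1}\mathbb E[\theta\operatorname{tr}\Sigma_S^{-1}]$.

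Take $A(S)$ from Lemma 1. Let $c=1+\mu b$, and let $Q_A$ be the density of $M$ independent $\mathcal{CN}(0,c\Sigma_A)$ vectors. Since $\theta\ge1$, Lemma 1 gives
$$\operatorname{tr}\big(\Sigma_A^{-1}(I+R_S)\big)\le T+kb=cT.$$
The formula for the divergence between Gaussians, together with $\Sigma_A\preceq\Sigma_S$, now gives
$$D(P_S\|Q_A)\le M\big[T\log c+\log\det\Sigma_S-\log\det(I+R_S)\big].$$
We have $|S\cap\hat S|\le|A|+|\hat S\cap(S\setminus A)|$. Bounding the two terms by Lemmas 1 and 2, we obtain
$$\eta\le1-\psi'(x)+\frac{\psi(x)}\beta+\frac{M\log c+4\mu}{b}\qquad\text{for all }x\ge0. \tag{6}$$

Put $\sigma=1-\eta+(M\log c+4\mu)/b$. Then (6) reads $\psi'\le\sigma+\psi/\beta$. Multiplying by $e^{-x/\beta}$ and integrating gives $\psi(x)\le\sigma\beta(e^{x/\beta}-1)$, and therefore
$$\psi'(x)\le\sigma e^{x/\beta}.$$
On the other hand, the energy constraint gives
$$1-\psi'(x)=T^{-1}\mathbb E\operatorname{tr}(R_S\Sigma_S^{-1})\le\mu Ee^{-x}.$$
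At $e^x=c(1+E)$, the right side is at most $1/b$. Hence
$$\sigma\ge(1-1/b)\,c^{-1/\beta}\gamma\ge\gamma-\frac{1+M\log c}{b},$$
which is the assertion. $\square$

Inequality (6) shows the trade-off behind (1). At each power level, the users above it are limited by the dimensions they occupy. The users below it are limited by the entropy that those dimensions leave free.

### 4.3 Joint detection analysis

We first record an event used for both schemes. In either scheme, a sub-channel has on average at most $d$ active packets and at most $de^b$ pool packets. Within a sub-channel,
$$\mathbb E|H_{j,a}(f)-H_{j,a}(f')|^2\le\big(2\pi(m-1)s/n\big)^2.$$
The channels are independent and centered, so $F(d)$ gives $\mathbb E\|V\|_F^2=O(d)$.

Let $b\le d\le2b^4$. Markov's inequality and the binomial and chi-square tail bounds show that, with probability $1-O(1/b)$,
$$\begin{gathered}\text{the pool has at most }bde^b\text{ packets, at most }2d\text{ are active},\\ \|u_j\|^2\le2\text{ and }\|g_j\|^2\le b\text{ for active }j,\qquad\|V\|_F\le d.\end{gathered} \tag{7}$$

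**Theorem 2.** *Suppose that $F(d)$ holds for some $d\in[b^4,2b^4]$. There are a code with $\|x_j\|_F^2\le E$ for all $j$ and a detector such that*
$$\eta\ge\eta_0-O(\log b/b).$$
*The expected number of false packets in the list is $O(T/b)$.*

*Proof.* We may assume that $b$ is large and $L\ge1$, since otherwise the empty list suffices.

*Step 1: the energy levels.* We have $1-\gamma\ge\Delta$, which implies $E\ge1$ for large $K$. Thus $a_1\ge\beta\log(1/\gamma)-\log4$.

Put $v=1-L/N\ge\gamma+\Delta$. Since $\sum_{\ell<L}(N-\ell)^{-1}\le\log(1/v)$, we get
$$v\,a_L\ge\beta v\log(v/\gamma)-\log4\ge\beta\Delta-2. \tag{8}$$
In particular, all $a_\ell$ are nonnegative. Downward induction in (5) gives
$$(N-\ell+1)a_\ell-\sum_{i=\ell}^La_i=(N-L)a_L+(L-\ell)\beta. \tag{9}$$

*Step 2: a good event.* Fix a sub-channel. With probability $1-O(1/b)$, (7) and the following two statements hold.

- Each layer has between $q(1-2/b)$ and $q$ active packets. This follows from Chernoff's bound, as $q\ge b^3/2$.
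- Every $M\times M$ matrix formed from the vectors $g_j$ of distinct active packets has least singular value at least $d^{-M}$.

For the second statement, the squared distance of a Gaussian column from the span of the other columns is standard exponential. So each matrix fails with probability at most $M^2d^{-2M}$, and there are at most $d^M$ matrices.

On this event, the true packets with rounded gains form an accepted hypothesis. It remains to exclude accepted hypotheses that miss $M$ or more active packets. We condition on the assignments and on the $g_j$, assuming the parts of the good event that concern them. The $u_j$ remain independent Gaussians.

*Step 3: counting.* For such a hypothesis, let $\ell$ be the first index for which it misses at least $M$ active packets in layers $1,\dots,\ell$. Its *description* consists of $\ell$, its packets, and its gains in layers $\ell,\dots,L$.

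In the layers before $\ell$, the hypothesis contains at most $2qL/b+M\le3q$ inactive packets. Its packets in these layers can therefore be chosen in at most
$$2^d(bde^b+1)^{3q}=e^{O(d)}$$
ways. Each of the $q$ places in a layer $i\ge\ell$ has at most $\exp(b+Ma_i+O(\log b))$ choices of packet and gain. For a given $\ell$, the number of descriptions is thus at most
$$\exp\Big(q\sum_{i=\ell}^L(b+Ma_i)+O(d\log b)\Big). \tag{10}$$

*Step 4: one description.* Let $\Pi$ project onto a subspace of dimension $(N-\ell+1)q$ that is orthogonal to the hypothesized codewords in the layers before $\ell$. Choose it as a function of those codewords. Acceptance and $\|V\|_F\le d$ imply
$$\Big\|\Pi\Big(\sum_{j\text{ active}}u_jw_j^{\mathsf T}-\sum_{\substack{j\text{ hypothesized}\\ \text{in layers }\ge\ell}}u_j\hat w_j^{\mathsf T}\Big)\Big\|_F\le2d^2. \tag{11}$$

Fix $M$ missed active packets in layers $1,\dots,\ell$, and condition on all other codewords. In an orthonormal basis of the range of $\Pi$, the contribution of these $M$ packets has independent Gaussian rows. Their covariance is at least $e^{a_\ell}d^{-2M-1}I_M$. Inequality (11) confines each entry to a fixed disc of radius $2d^2$. Its probability is therefore at most
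$$\big(4d^{2M+5}e^{-a_\ell}\big)^{M(N-\ell+1)q}. \tag{12}$$

*Step 5: the union bound.* By (9) and then (8), the logarithm of the product of (10) and (12) is at most
$$qb-Mq(N-L)a_L+O(d\log b)\le-qNK\log b+O(d\log b).$$
The implied constant does not depend on $K$, and $qN\ge d/2$. For large $K$, this is at most $-d$. We then sum over the at most $b$ values of $\ell$.

With probability $1-O(1/b)$, the sub-channel therefore delivers at least $Lq(1-2/b)-M$ correct packets, in a list of at most $Lq$. Since $Lq/d\ge\eta_0-\Delta-O(1/b)$, both claims follow. $\square$

Together, Theorems 1 and 2 show that sub-channeling is asymptotically lossless under $F(d)$. The size of the sub-channels depends only on $b$, and not on the number of users.

### 4.4 Greedy detection analysis

The joint detector uses exhaustive search. We now show that matching pursuit reaches the same leading term.

**Theorem 3.** *For every $M$ and $\epsilon\in(0,1/2)$ there is $b_0$ with the following property. If $b\ge b_0$ and $F(d)$ holds for some $d\in[b^{3/2},2b^{3/2}]$, then some code with $\|x_j\|_F^2\le E$ for all $j$ achieves*
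$$\eta\ge\eta_0-3\epsilon$$
*under greedy detection. Decoding takes $O(Jb^3)$ arithmetic operations.*

The cost is exponential in $b$. It is polynomial in the frame size when $b=O(\log T)$ and the load is bounded.

*Proof.* We may assume $\kappa>\epsilon$. Fix a sub-channel. It suffices to show that all $r$ selections are correct with probability $1-o(1)$. We work on the event (7).

Number the active packets so that the received powers $P_l=\|w_l\|^2$ decrease. Put $\rho_i=1-(i-1)/d$. For $i\le r$ we have $\rho_i\ge1-\kappa\ge\epsilon$.

*Step 1: the received powers.* We claim that with probability $1-o(1)$ there are at least $r$ active packets and, for all $i\le r$,
$$P_i\ge e^{\Omega(b)},\qquad \sum_{l\ge i}\sqrt{P_l}=O\Big(\frac db\sqrt{P_i}\Big), \tag{13}$$
$$\Big\|\sum_{l\ge i}w_lw_l^*\Big\|\le(1+o(1))\,\frac{\rho_iP_id}{(1+\delta)b}. \tag{14}$$

Let $y_0=(E/2)(1-\kappa)^{\beta'}$. For large $b$ we have $E\ge1$. Since $1-\kappa\ge\gamma+\epsilon$,
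$$\log y_0\ge\beta\big[\log(1+\epsilon)-\delta\log(1/\epsilon)\big]-\log4=\Omega(b).$$
For large $b$, every packet with $U_l\ge1-\kappa+\epsilon/2$ and $\|g_l\|^2\ge1/b$ has $P_l\ge y_0$. By Chernoff's bound, at least $r$ active packets are of this kind with probability $1-o(1)$. So $P_1,\dots,P_r\in[y_0,Eb]$, which proves the first bound in (13).

Next, define
$$u_*=\min\Big\{1,\Big(\frac{2y}{E\|g\|^2}\Big)^{1/\beta'}\Big\},\qquad \phi(y)=\mathbb Eu_*,\qquad g\sim\mathcal{CN}(0,I_M).$$
The values $U_l$ of the active packets have intensity $d$ on $[1-\kappa,1]$. For $\alpha\in\{1/2,1\}$,
$$\int_0^{u_*}\big(\tfrac E2u^{\beta'}\|g\|^2\big)^\alpha\,du\le\frac{y^\alpha u_*}{\alpha\beta'}.$$
Consequently,
$$\mathbb E\,\#\{l:P_l>y\}\le d(1-\phi(y)),\qquad \mathbb E\sum_{P_l\le y}P_l^\alpha\le\frac{d\,y^\alpha\phi(y)}{\alpha\beta'}.$$
By unitary invariance of $g$, it follows that
$$\mathbb E\sum_{P_l\le y}w_lw_l^*\preceq\frac{dy\,\phi(y)}{M\beta'}\,I.$$

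The truncated sums have independent terms bounded by $y^\alpha$, with total variance $O(y^{2\alpha}d/b)$. Apply Bernstein's inequality, entrywise for the matrix. A deviation of $y^\alpha d/(b\log b)$ has probability $\exp(-\Omega(\sqrt b/\log^2b))$. The same bound holds for a deviation of $d/\log b$ in the count.

We can therefore take a union bound over a geometric grid of ratio $e^{1/\log b}$ covering $[y_0,Eb]$, which has $O(b\log b)$ points. For $i\le r$, choose a grid point $y\in[P_i,P_ie^{1/\log b}]$. The case $\alpha=1/2$ gives the second bound in (13). It also shows that only $O(d/b)$ powers lie in $[P_i,y]$. Hence
$$i-1\le d(1-\phi(y))+o(d),$$
that is, $\phi(y)\le\rho_i+o(1)$. The matrix estimate now gives (14).

*Step 2: coherence after projection.* The ordering by power is independent of the $u_l$. Put $\zeta=(\log b)/\sqrt d$. Gaussian and chi-square tail bounds, with a union bound over $O(d^3)$ triples, give with probability $1-o(1)$
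$$\big|u_j^*\Pi_{[i-1]}u_l-\rho_i\mathbf 1_{j=l}\big|\le\zeta\qquad(i\le r,\ j,l\ge i). \tag{15}$$
Our choice of $d$ ensures that $\zeta d/b=o(1)$.

Call a set $A$ of fewer than $r$ active packets *regular* if every $l\in A$ has $P_l\ge P_i/4$, where $i$ is the first index outside $A$. For a regular set, $F=A\setminus[i-1]$ has $O(d/b)$ elements by (13).

Let $G_{jl}=u_j^*\Pi_{[i-1]}u_l$. By (15), $\|G_{FF}^{-1}\|\le2/\epsilon$ for large $b$. For active $j,l\notin A$, the Schur complement formula gives
$$u_j^*\Pi_Au_l=G_{jl}-G_{jF}G_{FF}^{-1}G_{Fl}.$$
The last term is $O(|F|\zeta^2)=o(\zeta)$. Thus, simultaneously for all regular $A$,
$$\big|u_j^*\Pi_Au_l-\rho_i\mathbf 1_{j=l}\big|\le2\zeta\qquad(j,l\notin A\text{ active}). \tag{16}$$

*Step 3: selection among the active packets.* Let $A$ be regular. From (4), (13), (16) and $\|V\|_F\le d$, every active $j\notin A$ satisfies
$$\big\|u_j^*\Pi_AY-\rho_iw_j^{\mathsf T}\big\|\le2\zeta\sum_{l\ge i}\sqrt{P_l}+2d=o(\sqrt{P_i}). \tag{17}$$
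The largest statistic among the active packets is therefore at least $(1-o(1))\rho_i\sqrt{P_i}$. The packet attaining it has power at least $P_i/4$.

Consider an auxiliary detector that follows the greedy rule but may select only active packets. By induction, its set $A$ is regular before each of its $r$ steps.

For a unit vector $\xi\in\mathbb C^M$, (16) gives
$$\Big\|\sum_{l\notin A}\Pi_Au_l\,w_l^{\mathsf T}\xi\Big\|^2\le\rho_i\sum_{l\ge i}|w_l^{\mathsf T}\xi|^2+2\zeta\Big(\sum_{l\ge i}\sqrt{P_l}\Big)^2.$$
The last term is $o(P_id/b)$ by (13), and $V$ is negligible by the first bound in (13). Using (14), we obtain
$$\|\Pi_AY\|^2\le(1+o(1))\,\frac{\rho_i^2P_id}{(1+\delta)b}. \tag{18}$$

*Step 4: the inactive packets.* Their codewords are independent of $Y$ and of the path of the auxiliary detector. Conditionally on both, $d\,\|u_j^*\Pi_AY\|^2/\|\Pi_AY\|^2$ is stochastically dominated by a sum of $M$ independent standard exponentials. For large $b$, that sum exceeds $(1+\delta/2)b$ with probability at most $e^{-(1+\delta/3)b}$.

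Take a union bound over at most $bde^b$ packets and $d$ steps. With probability $1-o(1)$, (18) shows that every inactive packet satisfies, at every step,
$$\|u_j^*\Pi_AY\|^2\le(1+o(1))\,\frac{1+\delta/2}{1+\delta}\,\rho_i^2P_i.$$
By (17), this is below the largest active statistic. The greedy detector therefore makes the same selections as the auxiliary one, and
$$\eta\ge(1-o(1))\,r/d\ge\eta_0-3\epsilon.$$

Finally, each step costs $O(d)$ operations per pool packet and $O(d^2)$ to update the projection. The pools are disjoint, so the total is $O((J+T)d^2)$. This is $O(Jb^3)$, because $T\le k/\epsilon\le J/\epsilon$. $\square$

## 5. Evaluations

The results determine the energy needed in the many-user limit of [4].

**Corollary.** *Fix $M$, $\mu>0$ and a target missed detection probability $p\in(0,1)$ with $\mu'=\mu(1-p)<1$. For each fixed $b$, let $n\to\infty$ through powers of two, with $t$ fixed, $s=o(n)$ and $k/T\to\mu$. As $b\to\infty$, the infimum $E^*$ of the energies that meet the target satisfies*
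$$\log E^*=\frac bM\log\frac1{1-\mu'}+O(\log b),$$
*where the implied constant depends on $M$, $\mu$ and $p$. For $k$ known users, the same holds if the receiver must output one message per user.*

*Proof.* Theorem 1 with $\eta\ge\mu'$ forces $\gamma\le1-\mu'+O(\log b/b)$. This gives the lower bound.

For the upper bound, choose $E$ so that $\gamma=1-\mu'-K'\log b/b$, with $K'$ large. Let $m=d$ be a power of two in $[b^4,2b^4]$. Then $F(d)$ holds for large $n$. Since $\mu>\mu'$, Theorem 2 gives $\eta\ge\mu'+\log b/b$ for large $b$.

When the list is converted into one message per user, each false packet spoils at most one user. This costs only $O(1/b)$ in throughput. $\square$

The table compares the leading term of $M\log E/b$ with the two benchmarks of the introduction, as $p\to0$. The entries are values of the formulas, not simulations.

| Load $\mu$ | Known channels: $\mu$ | Optimum: $\log\frac1{1-\mu}$ | Equal power: $\frac\mu{1-\mu}$ |
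|---|---|---|---|
| 0.25 | 0.25 | 0.29 | 0.33 |
| 0.50 | 0.50 | 0.69 | 1.00 |
| 0.75 | 0.75 | 1.39 | 3.00 |
| 0.90 | 0.90 | 2.30 | 9.00 |

At light load, the optimal exponent exceeds the coherent one by about $\mu^2/2$, against $\mu^2$ for equal powers. Random power back-off thus halves the cost of not knowing the channels. Near full load, it reduces the growth of the exponent from $1/(1-\mu)$ to $\log(1/(1-\mu))$.

## 6. Conclusion

For Rayleigh fading, a fixed number of antennas and a known bounded load, the one-shot throughput of OFDM random access is
$$\min\{\mu,\,1-(1+E)^{-M/b}\}+O(\log b/b)$$
whenever nearly flat sub-channels of about $b^4$ elements exist. The upper bound holds for all codes and delay profiles. The sub-channeling idea of [1], used with adjacent subcarriers, Gaussian codewords and randomized powers, is therefore asymptotically optimal, and matching pursuit suffices for the leading term. The limit without nearly flat sub-channels, and the exact second-order term, remain open.
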